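# When Slotted Aloha with Batch Service Achieves Full Throughput: Matroids of Cographs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In slotted Aloha with gated batch service, a node that wins the channel keeps it until it has sent every packet it held at that moment. On the collision channel, this rule gives full throughput without any tuning of the transmission probabilities. We determine all reception models on which it does so. A reception model is any downward-closed family of sets of nodes that can be received together, so it may describe multipacket reception, cumulative interference or a conflict graph. We assume finitely many nodes, independent Bernoulli arrivals, unlimited batches, and that failed attempts do not destroy reserved packets.

We prove that the protocol has full throughput if and only if the model is a matroid whose elements have been replaced by cographs. Equivalently, the model avoids six small minors and one explicit infinite family. In these models the mean delay is finite at every load below capacity, for all transmission probabilities in $(0,1)$. In every other model, whatever these probabilities are, the expected backlog grows linearly for some arrival vector below capacity, which may be zero at some nodes.

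## I. Introduction

Slotted Aloha lets nodes share a channel without a scheduler, at the price of idle slots and collisions. Batch service reduces this price by letting one successful attempt reserve the channel for many packets. Huang, Ye and Lee [1] analyzed this protocol on the collision channel, using a large-population approximation. They found that when the batch size is unlimited, the network is stable at every load below one, whatever the transmission probability.

This property is attractive because nothing has to be tuned. A node does not estimate the traffic, and it does not compare its queue with any other queue.

However, many receivers decode several packets at once, and distant nodes may reuse the same slot. The constraints in such networks need not be pairwise. Three packets may be undecodable together although any two of them are decodable. A long reservation then has two effects: it amortizes the cost of contention, but it can also lock the network into an inefficient set of transmitters. On which channels does batch service still deliver the whole capacity region? Can a careful choice of transmission probabilities help on the others?

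### A. Previous Works

Aloha with multipacket reception was studied in [2]. Under general constraints, the capacity region is achieved by centralized MaxWeight scheduling [3]. On conflict graphs it is also achieved by carrier-sense protocols that adapt their access parameters slowly [4], [5].

The closest earlier work concerns nodes that hold the channel for a long time. Feuillet, Proutière and Robert [6] studied random capture, in which a node transmits until its buffer is empty. Ghaderi, Borst and Whiting [7] considered a class of rules containing this one. They described a stable fluid limit on complete multipartite conflict graphs and proved instability on a six-node graph. Simatos, Bouman and Borst [8] proved stability and quadratic delay growth for exhaustive service of two symmetric groups. These papers treat particular topologies with pairwise conflicts. They do not characterize the models with full throughput.

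Structural conditions for full throughput are known for longest-queue-first scheduling, through local pooling [9], [10]. That policy compares queue lengths across nodes, which batch service does not do.

### B. Our Contributions

We study the gated protocol of [1] with unlimited batches, on an arbitrary finite reception model. Arrivals are Bernoulli, and reserved packets are protected from failed attempts. Under these assumptions we prove the following.

1. If the model is a *matroid of cographs*, the mean backlog is bounded at every load below capacity.
2. Every other model has a minor in an explicit list, consisting of four models on four nodes, two on five nodes, and one infinite family.
3. Each of these minors causes a loss of throughput at some load below capacity, in any network that contains it. Nodes not used to form the minor carry no traffic in this construction.

Full throughput is therefore a property of the channel alone. If it holds for one choice of transmission probabilities in $(0,1)$, it holds for all of them.

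The first result uses the fluid-limit method [11], with a Lyapunov function that extends the one used in [7] for complete multipartite graphs. The third rests on the observation that a bounded number of unlucky contention outcomes can waste time proportional to the backlog.

Section II gives the model and the main theorem. Sections III, IV and V prove the three results in turn, and Section VI concludes.

## II. Overview and Main Result

Let $V$ be a set of $n$ nodes. A *reception model* is a family $\mathcal I$ of subsets of $V$, called *feasible*, that contains all singletons and is closed under taking subsets. We write $S+i$ and $S-i$ for adding and removing a node.

Let $Q_i(t)$ be the backlog of node $i$ at the start of slot $t$. For a vector such as $Q$, put $Q(S)=\sum_{i\in S}Q_i$, and let $|Q|=Q(V)$.

A node that wins in slot $t$ sends a *batch* of $Q_i(t)$ packets in consecutive slots, beginning with slot $t$. It is a *holder* in all of these slots except the first. Let $H(t)$ be the set of holders and $T(t)$ the set of nodes that transmit successfully. Thus $H(t)\subseteq T(t-1)$. From now on, "transmit" means "transmit successfully", and a node that does not transmit is *silent*.

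We make the following assumptions.

- **A1.** The set $T(t)$ is feasible and consists of backlogged nodes, each of which delivers one packet.
- **A2.** At the end of each slot, node $i$ receives a packet with probability $\lambda_i$, independently of the other nodes and of everything earlier.
- **A3.** Batches are not interrupted, that is, $H(t)\subseteq T(t)$.
- **A4.** There is a constant $p>0$ such that, given the past, every feasible set of backlogged nodes containing $H(t)$ equals $T(t)$ with probability at least $p$.

In slotted Aloha, each backlogged non-holder $i$ with $H(t)+i$ feasible makes an attempt with probability $r_i\in(0,1)$. All attempts succeed if they are feasible together with the holders, and otherwise they fail. Then A4 holds with $p=\prod_i\min\{r_i,1-r_i\}$. Our results also cover every other contention rule satisfying A4, including rules with capture or memory.

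Assumption A3 is automatic on the collision channel and on conflict graphs, where a node in conflict with a holder makes no attempt. In general it holds when attempts are short requests that precede the data.

### A. Capacity Region

Let $\Lambda$ be the convex hull of the indicator vectors of the feasible sets. No protocol can serve rates outside $\Lambda$. We call $\lambda$ *admissible* if $\lambda\in(1-\varepsilon)\Lambda$ for some $\varepsilon\in(0,1)$. Some of its entries may be zero.

The protocol has *full throughput* if, starting from empty buffers, $E|Q(t)|/t\to0$ for every admissible $\lambda$.

### B. Matroids of Cographs

A *cograph* is a graph built from single nodes by disjoint unions and joins, where a join adds all edges between its two parts. We use the following facts from [12]. A graph is a cograph if and only if it has no induced path on four nodes. In a cograph, every maximal clique meets every maximal set of pairwise nonadjacent nodes.

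We call $\mathcal I$ a *matroid of cographs* if $V$ can be partitioned into *groups*, with a cograph on each group and a matroid on the set of groups, so that $S$ is feasible exactly when

- no two nodes of $S$ in the same group are adjacent, and
- the groups met by $S$ are independent in the matroid.

Let $\mathcal M$ denote this class. It is closed under replacing a node by a cograph, because cographs are.

Let $C$ be feasible, and let $X\subseteq V\setminus C$ be such that $C+i$ is feasible for every $i\in X$. The model
$$\mathcal J=\{S\subseteq X: S\cup C\in\mathcal I\}$$
is a *minor* of $\mathcal I$. It is the channel seen by $X$ while $C$ transmits. We write $\mathcal I/C$ when $X$ is as large as possible, and call the minor a *restriction* when $C=\emptyset$. A minor of a minor is a minor.

The models in Table I are called *forbidden*. There $xy$ abbreviates $\{x,y\}$.

**Table I. Forbidden models**

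| Model | Maximal feasible sets |
|---|---|
| $O_1$ | $xy,\ yd,\ zd$ |
| $O_2$ | $xy,\ yd,\ zd,\ xd$ |
| $O_3$ | $xy,\ xz,\ yzd$ |
| $O_4$ | $xy,\ xz,\ yzd,\ xd$ |
| $O_5$ | $ux,\ uyd,\ uzd,\ xyd,\ xzd,\ yzd$ |
| $O_6$ | $ux,\ uyd,\ uzd,\ xyd,\ xzd,\ yz$ |
| $J_k$, $k\ge3$ | $\{x\}$ and all $(k-1)$-subsets of a $k$-set $K$ with $x\notin K$ |

**Theorem 1.** *For every reception model and every contention rule satisfying A1–A4, the following are equivalent.*

*(a) The protocol has full throughput.*

*(b) For every admissible $\lambda$,*
$$\limsup_{t\to\infty}\frac1t\sum_{t'<t}E|Q(t')|<\infty. \tag{1}$$

*(c) The model is a matroid of cographs.*

*(d) The model has no forbidden minor.*

*If these conditions fail, then $\liminf_t E|Q(t)|/t>0$ for an admissible $\lambda$ that depends only on $\mathcal I$ and $p$.*

*Proof.* Theorem 2 gives (c)⇒(b), and Theorem 3 gives (d)⇒(c). Theorem 4 gives (a)⇒(d) and the last statement. Since $|Q(t)|$ changes by at most $n$ per slot, (1) implies $E|Q(t)|=O(\sqrt t)$. Hence (b)⇒(a). ∎

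By Little's law, (1) means that the mean delay is finite.

For example, a receiver that decodes any $b$ packets defines a uniform matroid. A receiver that decodes any nodes with linearly independent signatures defines a linear matroid. Both have full throughput.

In contrast, suppose that a channel of bandwidth $b\ge2$ is shared by $b+1$ nodes of unit bandwidth and one node of bandwidth two. Taking $C$ to be $b-2$ of the unit nodes gives the minor $J_3$, so the single wide node destroys full throughput.

When all conflicts are pairwise, only $O_1$, the four-node path, can occur. The rest of Table I comes from constraints on three or more nodes.

## III. Stable Throughput and Bounded Delay

A node with a long queue needs only one win to keep the channel for a long time. We show that in a matroid of cographs, short queues cannot delay this win for long.

**Theorem 2.** *Assume A1–A4, and let $\mathcal I\in\mathcal M$ and $\lambda\in(1-\varepsilon)\Lambda$. Then (1) holds. From any initial state, the mean time until all buffers are empty is at most $c_0(|Q(0)|+1)$, where $c_0$ depends only on $\mathcal I$, $\lambda$ and $p$.*

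We use induction on $n$. Throughout this section, the theorem is assumed for models with fewer nodes.

### A. Fluid Limits

Take any sequence of initial states and contention rules, with the same $p$ and with $|Q(0)|=N\to\infty$. Scale time, backlogs and cumulative departures by $N$. The interpolated paths are uniformly Lipschitz. After passing to a subsequence and using Skorokhod's representation, they converge almost surely, uniformly on compact sets, to a limit $(q,s)$ with
$$q(t)=q(0)+\lambda t-s(t),\qquad |q(0)|=1.$$

Near a time at which $q_i>0$, every new batch of node $i$ has length of order $N$. Hence $s_i$ is piecewise linear there, with slopes $0$ and $1$.

Call $t>0$ *regular* if $q$ is differentiable at $t$ and $s_i$ is linear near $t$ whenever $q_i(t)>0$. Almost every $t$ is regular. At a regular time put
$$P(t)=\{i:q_i(t)>0\},\qquad S(t)=\{i\in P(t):s_i'(t)=1\}.$$
The set $S(t)$ is feasible by A1.

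**Lemma 1.** *Almost surely, for almost every $t$, the set $S(t)$ is a maximal feasible subset of $P(t)$.*

*Proof.* Fix $S\subseteq P\subseteq V$ and $v\in P\setminus S$ with $S+v$ feasible, and let $Z=V\setminus P$. Starting from a slot in which $v$ is backlogged, define a *stretch* that lasts until a node of $P\setminus S$ transmits or $Q(Z)$ exceeds a given level $m$. We claim that its mean length is at most $c_1(m+1)$, where $c_1$ depends only on $\mathcal I$, $\lambda$ and $p$.

Whenever $H+v$ is feasible, $v$ transmits with probability at least $p$, which ends the stretch. So it suffices to show that, from a slot in which $H+v$ is infeasible, the mean time until it becomes feasible or the stretch ends is $O(m+1)$. There are two cases.

*Case 1: $v$ is adjacent to a holder $j$ in its group.* In the construction of the cograph, $j$ and $v$ first meet in a join of two parts $W\ni j$ and $W'\ni v$. All of $W$ is adjacent to $v$, so $W\cap S=\emptyset$. Every neighbor of $v$ outside $W$ is adjacent to all of $W$.

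Let $t'$ be the first slot in which $W$ has no holder. Then $T(t'-1)$ meets $W$, and $H(t')\subseteq T(t'-1)\setminus W$. So no holder is adjacent to $v$, and every group met by $H(t')+v$ is met by $T(t'-1)$. Hence $H(t')+v$ is feasible.

*Case 2: the groups met by $H+v$ contain a circuit $K$ of the matroid.* This circuit contains the group $g$ of $v$. Since $S+v$ is feasible, some group $W$ in $K-g$ does not meet $S$.

Let $t'$ be the first slot in which some group of $K-g$ has no holder. The groups met by $T(t'-1)$ are independent and include $K-g$. They therefore exclude $g$, and adding $g$ creates only the circuit $K$. Hence $H(t')+v$ is feasible.

In both cases it is enough to wait until $W$ has no holder. During the stretch, the only transmitters in $W$ belong to $W\cap Z$. Each node of the same group outside $W$ is adjacent to all or none of $W$. Thus, while $W$ has a holder, the holders outside $W$ place no constraint on it.

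It follows that during this wait the nodes of $W\cap Z$ obey A1–A4 for the cograph they induce. This model has fewer than $n$ nodes and admissible rates. By induction, it loses all its holders in mean time $O(m+1)$. This proves the claim.

Now fix $t>0$ and $\alpha>0$. Let $\mathcal E$ be the event that $t$ is regular, $P(t)=P$ and $S(t)=S$. On $\mathcal E$, each $q_i$ with $i\in Z$ has value and derivative zero at $t$. So for all small $h$, and then all large $N$, we have $Q(Z)\le\alpha hN$ on $[Nt,N(t+h)]$. The nodes of $P\setminus S$ are silent on this interval, because a batch overlapping it would be visible in the limit near $t$.

Hence the stretch that starts at $\lceil Nt\rceil$ with $m=\alpha hN$ lasts at least $hN-1$ slots. Markov's inequality and Fatou's lemma give $\Pr(\mathcal E)\le c_1\alpha$. Since $\alpha$ is arbitrary, $\Pr(\mathcal E)=0$. There are finitely many choices of $(P,S,v)$, so Fubini's theorem completes the proof. ∎

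### B. Draining the Backlog

For a group $g$, let $\ell_g(t)$ be the largest weight of a clique of $g$ under the weights $q(t)$. Let $\rho_g$ be the largest weight of such a clique under $\lambda$.

Choose one clique in each group of a set $\Gamma$ of groups. A feasible set has at most $\operatorname{rank}(\Gamma)$ nodes in the union of these cliques. Therefore
$$\sum_{g\in\Gamma}\rho_g\le(1-\varepsilon)\operatorname{rank}(\Gamma). \tag{2}$$

*Proof of Theorem 2.* Consider a regular time $t$ at which $q(t)\ne0$, the conclusion of Lemma 1 holds, and every $\ell_g$ is differentiable. Let $\Gamma$ be the set of groups met by $P(t)$. For $g\notin\Gamma$ we have $\ell_g'(t)=0$.

For $g\in\Gamma$, choose a heaviest clique $K_g\subseteq P(t)$. It is a maximal clique of the cograph induced on $g\cap P(t)$. The difference between $\ell_g$ and the weight of $K_g$ has a minimum at $t$, so
$$\ell_g'(t)=\lambda(K_g)-|K_g\cap S(t)|.$$

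By Lemma 1, the groups met by $S(t)$ form a basis of $\Gamma$. In each of these groups, $S(t)$ is a maximal set of pairwise nonadjacent nodes of $g\cap P(t)$, so it meets $K_g$. Using (2),
$$\sum_g\ell_g'(t)\le\sum_{g\in\Gamma}\rho_g-\operatorname{rank}(\Gamma)\le-\varepsilon .$$
Since $\sum_g\ell_g(0)\le1$, every fluid limit has $q(1/\varepsilon)=0$ almost surely.

The scaled backlogs at that time are bounded, and the sequence of states and rules was arbitrary. So there is an $N_1$ such that, for every rule and every state with $|Q(0)|=N\ge N_1$,
$$E|Q(\lceil N/\varepsilon\rceil)|^2\le N^2/4. \tag{3}$$

Divide time into epochs, giving length $\lceil\max\{Y_j,N_1\}/\varepsilon\rceil$ to an epoch that starts with backlog $Y_j$. By (3), $\sup_jEY_j^2<\infty$. The sum of $|Q(t)|$ over epoch $j$ is $O(Y_j^2+1)$, and the first $t$ slots lie in the first $t$ epochs. This proves (1).

Inequality (3) also shows that the expected backlog halves in each epoch with $Y_j\ge N_1$. Hence an epoch with $Y_j<N_1$ is reached in mean time $O(|Q(0)|+1)$. In such an epoch the network empties with probability at least $(p\varepsilon^n)^{N_1}$, and in any case it ends with a bounded backlog. Repeating this argument gives the bound on the emptying time. ∎

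## IV. Forbidden Reception Models

This section is purely combinatorial. A *circuit* is a minimal infeasible set. It is an *edge* if it has two nodes, and *large* otherwise. Call a model *clean* if it has no forbidden minor.

### A. Edges and Large Circuits

**Lemma 2.** *A clean model on four nodes is a cograph, a matroid, or a model whose only circuits are two triples. It never has exactly three circuits of size three. If it has a circuit $\{u,y,z\}$ and an edge $\{u,v\}$, then $\{v,y,z\}$ is a circuit.*

*Proof.* Count the circuits of size three.

- If there are none, the model has a single circuit of size four or is a graph. Such a graph is a cograph or $O_1$.
- If there is one, the fourth node forms edges with $0$, $1$, $2$ or $3$ of its nodes. This gives a matroid, $O_3$, $O_2$ or $J_3$, respectively.
- If there are two, the only possible edge joins the two nodes that they do not share. With this edge the model is a matroid.
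- If there are three or four, there is no edge. The model is $O_4$ or a uniform matroid, respectively.

All the statements follow from this list. ∎

**Lemma 3.** *In a clean model, a large circuit has at most one node in each connected component of the graph of edges. Replacing this node by another node of its component gives a circuit. The graph of edges is a cograph.*

*Proof.* Let $D+u$ be a large circuit, with $u\notin D$, and let $\{u,v\}$ be an edge. Then $v\notin D$. Choose a maximal $D_0\subseteq D$ with $D_0+v$ feasible. If $|D\setminus D_0|\ge2$, the minor on $(D\setminus D_0)+u+v$ with $C=D_0$ is some $J_k$. Hence $D-y+v$ is feasible for some $y\in D$.

For each $z\in D-y$, apply Lemma 2 to the minor on $\{u,v,y,z\}$ with $C=D-y-z$. It shows that $D-z+v$ is feasible and $D+v$ is not. So $D+v$ is a circuit.

We can repeat this replacement along any path of edges. If a large circuit had two nodes in one component, moving one toward the other would produce a large circuit containing an edge, which is impossible. Finally, an induced four-node path lies in one component and so contains no large circuit. It would therefore be a copy of $O_1$. ∎

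### B. Linked Nodes

Call two nodes $a,c$ *linked* if there are a third node $b$ and a set $C$ avoiding $a,b,c$ such that
$$C+a+c,\ \ C+b\ \text{ are feasible},\qquad C+a+b,\ \ C+b+c\ \text{ are not}. \tag{4}$$
For a downward-closed family, the matroid augmentation axiom need only be checked for pairs of sets $I,I'$ with $|I\setminus I'|=1$ and $|I'\setminus I|=2$ [13, Ch. 39]. Hence a model is a matroid exactly when it has no linked pair.

**Lemma 4.** *In a matroid of cographs:*

*(i) the nodes of a large circuit lie in distinct groups;*

*(ii) linked nodes lie in the same group;*

*(iii) if $a,c$ are linked, $S+c$ is feasible and $S+a+c$ is not, then some $s\in S$ in the group of $a$ forms an edge with $a$.*

*Proof.* A large circuit contains no edge, so its groups are dependent. If two of its nodes shared a group, deleting one would leave it infeasible. This proves (i).

Suppose that (4) holds with $a,c$ in different groups. If $b$ is in the group of $a$, then $C+b+c$ meets the same groups as $C+a+c$ and has no adjacent pair. It is thus feasible, a contradiction. By symmetry, $b$ is not in the group of $c$ either. So both infeasible sets in (4) have dependent groups. The groups of $a,b,c$ are then distinct and not met by $C$, and (4) contradicts the augmentation axiom. This proves (ii).

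In (iii), the two sets meet the same groups by (ii). The infeasibility must therefore come from an edge at $a$ inside its group, and $\{a,c\}$ is not an edge. ∎

**Theorem 3.** *Every clean model is a matroid of cographs.*

*Proof.* Let $\mathcal I$ be a counterexample with the fewest nodes. All its proper minors belong to $\mathcal M$.

By Lemma 3, $\mathcal I$ is obtained from its restriction to one node per component by replacing nodes with cographs. If $\mathcal I$ had an edge, this restriction would be proper and $\mathcal I$ would be in $\mathcal M$. So $\mathcal I$ has no edge.

Since $\mathcal I$ is not a matroid, (4) holds for some $a,b,c$ and $C$. Choose $C$ minimal. It is nonempty because there are no edges.

For $e\in C$, consider the minor on $\{a,b,c,e\}$ given by $C-e$. It is not a matroid, and it is not a graph because $C$ is minimal. By Lemma 2, its only circuits are $\{a,b,e\}$ and $\{b,c,e\}$. Putting $D=C+b$, we obtain $|D|\ge2$ and
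$$D+a,\ D+c\ \text{ are circuits},\qquad D-e+a+c\ \text{ is feasible for all }e\in D. \tag{5}$$
In particular, $a$ and $c$ are linked in $\mathcal I/e$ for every $e\in D$.

Call $S\subseteq V-a-c$ *separating* if $S+a+c$ is infeasible but $S+a$ or $S+c$ is feasible. If no set is separating, then $\mathcal I$ arises from its restriction to $V-c$ by replacing $a$ with two nonadjacent nodes, and so belongs to $\mathcal M$. It remains to rule out separating sets.

*Step 1: no separating set meets $D$.* Suppose that one contains $e\in D$. Apply Lemma 4(iii) in $\mathcal I/e$, exchanging $a$ and $c$ if necessary. We obtain a node $s$, in the group of $a$ and $c$ in $\mathcal I/e$, such that $\{e,s,a\}$ is infeasible and $\{e,s,c\}$ is feasible. By (5), $s\notin D$.

Suppose first that $|D|\ge3$, and let $f\in D-e$. In $\mathcal I/e$, the set $D-e+c$ is a large circuit. So $f$ is outside the group of $c$ and $s$, and $\{f,c\}$ is feasible there. It follows that $\{e,f,s,c\}$ is feasible in $\mathcal I$.

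Now apply Lemma 4(iii) in $\mathcal I/f$ to the set $\{e,s\}$. Since $\{e,f,a\}$ is feasible by (5), the set $\{f,s,a\}$ is infeasible. Thus in $\mathcal I/a$ the node $s$ forms an edge with every node of the circuit $D$. This is the minor $J_{|D|}$, a contradiction.

Suppose next that $D=\{e,f\}$. In $\mathcal I/e$, the pairs $sa$, $af$ and $fc$ are edges, while $ac$ and $sc$ are not. By Lemma 3, $sf$ is an edge. So $efa$, $esa$ and $efs$ are circuits of $\mathcal I$, and Lemma 2 makes $fsa$ a circuit too.

Among the nodes $e,f,s,c$, the triples $efs$ and $efc$ are circuits and $esc$ is feasible. Lemma 2 shows that $fsc$ is feasible. Also $eac$ and $fac$ are feasible by (5). With $(u,x,y,z,d)=(e,f,a,s,c)$, the restriction to these five nodes is $O_5$ if $asc$ is feasible, and $O_6$ otherwise. This is again a contradiction.

*Step 2: no separating set avoids $D$.* Suppose that $S$ does, with $S+c$ feasible, and fix $e\in D$. The restriction to $S+e+a+c$ is proper and has no edge. By Lemma 4(iii), $a$ and $c$ are not linked in it.

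Choose a maximal $S_0\subseteq S$ with $S_0+e+a+c$ feasible. Such a set exists by (5), and $S_0\ne S$. For $s\in S\setminus S_0$, the set $S_0+e+s$ is not separating, by Step 1. So adding either $a$ or $c$ to it gives an infeasible set. Since $a$ and $c$ are not linked in the restriction, $S_0+e+s$ must itself be infeasible.

Thus in $\mathcal I/S_0$ the node $e$ forms an edge with every node of $S\setminus S_0$. In this minor, $(S\setminus S_0)+a+c$ contains a circuit, which meets $S\setminus S_0$. If the circuit were large, Lemma 3 would turn it into a circuit inside the feasible set $\{e,a,c\}$. So it is an edge. As $S+c$ is feasible, this edge is $\{s,a\}$ for some $s\in S\setminus S_0$.

We now have $S_0+e+a$ and $S_0+s$ feasible, while $S_0+e+s$ and $S_0+s+a$ are not. Hence $e$ and $a$ are linked in the restriction to $V-c$. They also lie in its large circuit $D+a$. This contradicts Lemma 4(i) and (ii). ∎

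## V. Throughput Loss

Near the boundary of the capacity region, almost every slot must serve a set of maximum weight, for suitable weights. We show that a forbidden minor causes other sets to be served in a fraction of the slots that does not vanish with the slack $\varepsilon$.

**Theorem 4.** *Assume A1–A4. If $\mathcal I$ has a forbidden minor, there is an admissible $\lambda$, depending only on $\mathcal I$ and $p$, for which $\liminf_tE|Q(t)|/t>0$.*

### A. Bad Slots

Let $\mathcal J$ be the forbidden minor, given by the sets $X$ and $C$. Table II assigns integer weights $w$ and rates $\nu$ to $X$. A set in $\mathcal J$ is *tight* if it has maximum weight. For $J_k$, the nodes $y,z,d$ are any three members of $K$. The small constant $\eta$ is chosen in Section V-D.

**Table II. Weights and rates**, listed in the order $(x,y,z,d)$ or $(u,x,y,z,d)$

| Model | $w$ | $\nu$ | Tight sets |
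|---|---|---|---|
| $O_1,O_2$ | $(2,2,3,1)$ | $(\frac12,\frac12,\frac12,\frac12)$ | $xy,\ zd$ |
| $O_3,O_4$ | $(3,2,2,1)$ | $(\frac12,\frac34,\frac34,\frac12)$ | $xy,\ xz,\ yzd$ |
| $J_k$ | $w_x=2k-3$, $w_y=w_z=1$, others $2$ | $\nu_y=\nu_z=\frac14$, others $\frac12$ | $\{x\},\ K-y,\ K-z$ |
| $O_5$ | $(2,2,1,1,1)$ | $(1-\eta,\frac12+\eta,\frac14,\frac14,\frac12)$ | $ux,\ uyd,\ uzd,\ xyd,\ xzd$ |
| $O_6$ | $(1,1,1,1,0)$ | $(1-\eta,\frac12+\eta,\frac14,\frac14,10^{-4}p)$ | feasible sets with two of $u,x,y,z$ |

In every row, $\nu$ is a convex combination of tight sets. For $O_5$, give $ux$, $uyd$, $xyd$, $uzd$ the coefficients $\frac12$, $\frac14-\eta$, $\eta$, $\frac14$. For $O_6$, use the same combination with $d$ omitted part of the time.

Let $X_0=\{u,x,y,z\}$ for $O_5$ and $O_6$, and let $X_0=\{x,d\}$ otherwise. Every tight set has exactly $\nu(X_0)$ nodes in $X_0$.

Set $\lambda_i=(1-\varepsilon)\nu_i$ on $X$, $\lambda_i=1-\varepsilon$ on $C$, and $\lambda_i=0$ elsewhere. This vector is admissible. Call slot $t$ *good* if $T(t)\cap X$ is tight, and *bad* otherwise.

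We make no assumption about when the nodes of $C$ transmit. When one of them is silent, $T(t)\cap X$ may even lie outside $\mathcal J$, and the proofs below allow for this.

**Lemma 5.** *There are positive constants $L,N_0,\kappa,\varepsilon_0$, depending only on $\mathcal J$ and $p$, with the following property for $\varepsilon\le\varepsilon_0$. Given any history with $Q(X_0)=N$, the expected fraction of bad slots among the next $L\max\{N,N_0\}$ slots is at least $\kappa$.*

*Proof of Theorem 4.* Divide time into consecutive windows as in Lemma 5. Since $Q(X_0)\le4t$ at slot $t$, the windows that start before slot $t$ end by slot $t+L(N_0+4t)$. They contain at least $\kappa t$ bad slots in expectation. So the expected fraction of bad slots has lower limit at least $\kappa/(1+4L)$.

Extend $w$ by giving each node of $C$ the weight $w(X)$, and put $m=w\cdot\nu+w(C)$. The transmitters have weight at most $m$ in a good slot. In a bad slot their weight is at most $m-1$, because either $T(t)\cap X$ is a non-tight member of $\mathcal J$, or some node of $C$ is silent. Weight arrives at rate $(1-\varepsilon)m$. Hence
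$$\liminf_{t\to\infty}\frac{E[w\cdot Q(t)]}{t}\ge\frac{\kappa}{1+4L}-\varepsilon m,$$
which is positive for small $\varepsilon$. ∎

The rest of this section proves Lemma 5. If $N<N_0$, then with probability at least $p^{N_0}$ nobody wins for $N_0$ slots. In the last of these slots all of $X_0$ is silent, so that slot is bad. It remains to treat large $N$.

### B. Steering the Contention

A *plan* is a non-anticipating rule that selects at most $k_0$ slots of the window and prescribes, in each, one of the outcomes allowed by A4. Let $\Pr^*$ be the law obtained by conditioning on these outcomes slot by slot. Its density with respect to the true law is at most $p^{-k_0}$. Under $\Pr^*$, A2 still holds, and A4 holds in the slots that are not selected. It thus suffices to find a plan that yields $\delta N$ bad slots with $\Pr^*$-probability at least $1/2$, for constants $k_0$ and $\delta>0$.

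Call the run *normal* up to a given slot if

- fewer than $\delta N$ bad slots have occurred, and
- the cumulative arrivals at each $i\in X$ have stayed within $\delta N$ of the line of slope $\nu_i$.

A plan is abandoned as soon as the run is not normal. If $\varepsilon\le\delta/(2L)$ and $N$ is large, Kolmogorov's inequality shows that the arrival condition holds throughout the window with probability at least $3/4$. So it suffices to show that the run stays normal to the end with $\Pr^*$-probability at most $1/4$. For every model except $O_6$, we show that it cannot stay normal at all.

From now on, time and backlog are measured in units of $N$, and the run is assumed normal. The signs $\approx,\gtrsim,\lesssim$ allow an error $O(\delta)$. All constants in a plan, including $L$ and $k_0$, are fixed before $\delta$, and $N_0\ge1/\delta$ is chosen last. Since every good slot serves $\nu(X_0)$ nodes of $X_0$, we have $Q(X_0)\approx1$ throughout.

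Let $H$ now denote the holders in $X$. A set $S\subseteq X$ of backlogged nodes is *available* if $S\cup H\in\mathcal J$, or if all of $S$ transmitted in the previous slot. In either case $S$ is feasible together with all holders, including those in $C$. A plan may therefore prescribe that exactly $S$ and the holders transmit.

A plan may also *freeze* an available set $S$, by restarting each of its nodes as soon as its batch ends. As long as the queues of $S$ stay above a positive constant, freezing for a bounded time needs only a bounded number of prescriptions.

For $U\subseteq X$ with $\nu(U)<1$, define the *draining time*
$$\theta(U)=\frac{Q(U)}{1-\nu(U)}.$$

**Lemma 6.** *Let $S$ be available, and let $U\subseteq X\setminus S$ meet every tight set containing $S$. Suppose that $\nu(U)<1$, $\theta(U)\le3$, and $\theta(i)\ge\theta(U)+\mu$ for all $i\in S$, where $\mu>0$ is fixed. Then, for small $\delta$, freezing $S$ for time $\theta(U)+\mu/2$ ends the normal run.*

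*Proof.* During this time each $i\in S$ has $Q_i\gtrsim(1-\nu_i)\mu/2$, so freezing is possible. Every good slot serves a packet of $U$. The initial backlog and the arrivals of $U$ fall short of the elapsed time by $\approx(1-\nu(U))\mu/2$. At least this much time is bad, which is impossible in a normal run. ∎

We call such a pair $(S,U)$ a *trap*. If no tight set contains $S$, we may take $U=\emptyset$, and only need the queues of $S$ to exceed a positive constant. Each plan below looks for a trap and then applies Lemma 6.

**Lemma 7.** *Let $Y\ni x$ have at most three nodes, each with rate at least $1/4$, and let $\nu_x\ge1/2$. Consider a period of length $15$ in which $Q(Y)\approx1$ and two nodes of $Y$ transmit together for total time $\approx0$. Then the period contains a whole batch of $x$, of length $B$ with $1/7\le B\lesssim1$.*

*Proof.* A batch of a node in $Y$ occupies time $\lesssim1$ of the period, and no node of $Y$ is silent for longer than $\approx4$. A queue never rises during its own batch and never falls between batches. So if a node has backlog $b$ at a time $t\ge2$, its current or next batch has length at least $b$, starts inside the period, and ends by time $\approx t+5$.

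Apply this at time $2$ to the longest queue in $Y$, which is $\gtrsim1/3$. If that node is not $x$, then $Q_x\gtrsim1/6$ at the end of its batch, and we apply the same fact to $x$. ∎

### C. The Models $O_1$ to $O_4$ and $J_k$

Apply Lemma 7 with $Y=\{x,d\}$. The plan first acts in the slot just after the resulting batch of $x$. At that time
$$Q_x\approx B/2,\qquad Q_d\approx1-B/2.$$
Also, $Q_j\gtrsim\nu_jB$ for every node $j$ that shares no tight set with $x$. The node $x$ is not a holder, and $H+x$ is available.

*The models $J_k$.* All queues in $X$ are $\gtrsim1/28$. If there is a holder $j$, then $(\{x,j\},\emptyset)$ is a trap. Otherwise $(\{y,z\},\emptyset)$ is a trap.

*The models $O_1$ and $O_2$.* We have $Q_x,Q_z,Q_d\gtrsim1/14$. If $z$ is a holder, then $(\{x,z\},\emptyset)$ is a trap. Otherwise $H\subseteq\{y,d\}$. In that case $(\{y,d\},\emptyset)$ is a trap if $Q_y\ge1/28$, and $(\{x\},\{y\})$ is a trap if $Q_y<1/28$.

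*The models $O_3$ and $O_4$.* Put
$$f_y=\theta(y)-\theta(d),\qquad f_z=\theta(z)-\theta(d),\qquad f=\min\{f_y,f_z\}.$$
Just after any batch of $x$, the holders lie in $\{y,z,d\}\in\mathcal J$. If $f\ge1/30$ at that time, then $(\{y,z\},\{d\})$ is a trap. If $f\le-1/30$, then $(\{d\},\{y\})$ or $(\{d\},\{z\})$ is a trap. So it suffices to reach the end of a batch of $x$ with $|f|\ge1/30$.

Suppose that $|f|<1/30$ after the first batch. Since $\theta(d)\gtrsim1$, we have $\theta(y),\theta(z)\gtrsim29/30$. If $H+x$ lies in no tight set, then $(H+x,\emptyset)$ is a trap. Otherwise we may assume by symmetry that $H\subseteq\{y\}$.

Freeze $\{x,y\}$ for two more batches of $x$. Their lengths are $\approx B/2$ and $\approx B/4$, with total $\lesssim3/4$, so $y$ does not run out of packets. Meanwhile $\theta(y)$, $\theta(z)$ and $\theta(d)$ change at rates $-1$, $3$ and $1$. Thus $f_y$ falls at rate $2$ and $f_z$ rises at rate $2$.

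After the first of these two batches, $f_z\gtrsim B-1/30>1/30$. If there is still no trap, then $f_y<1/30$. After the second batch,
$$f_y\lesssim\frac1{30}-\frac B2\le\frac1{30}-\frac1{14}<-\frac1{30},$$
which gives a trap.

### D. The Models $O_5$ and $O_6$

Here the aim is to make $y$ and $z$ transmit together. We first reduce $u$ to short batches, so that its place on the channel can be handed over at almost any chosen time.

Choose a constant $\gamma>0$ that is sufficiently small in terms of $p$, and put $\eta=\gamma^2$. Take $\delta$ much smaller than $\eta$. In this subsection, $\approx$, $\gtrsim$ and $\lesssim$ allow an error $O(\gamma)$. The proof of Lemma 7 applies with these errors too.

*Step 1: reach $Q_u\ge\gamma$.* Suppose that $Q_u<\gamma$ during the first $20$ time units. Then $u$ is silent for total time $O(\gamma)$, so Lemma 7 applies to $Y=\{x,y,z\}$.

At time $1/14$ into the resulting batch of $x$, all three queues of $Y$ are $\gtrsim1/56$. Within a further time $\gamma$ there is a slot in which $u$ is not a holder. If $z$ is then a holder, $\{x,z\}$ is available. Otherwise $H\subseteq\{x,y,d\}$, and $\{x,y\}$ is available. Freeze the available pair for time $1/60$. Then $u$ is silent in all good slots, and its queue reaches $\gamma$.

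*Step 2: shorten the batches of $u$.* Once $Q_u\ge\gamma$, node $u$ transmits within two time units, since $Q(X_0)\approx1$. Freeze it from then on, and wait until $Q_u\le\gamma$. This takes time at most $2/\eta$.

For the next $30$ time units, while $u$ remains frozen, $\gamma/2\le Q_u\le2\gamma$. So its new batches have lengths in this range. Every good slot serves exactly one node of $Y$, and $Q(Y)\approx1$.

For $O_6$ we also shorten the queue of $d$. Within five time units there is a good slot serving $y$. In that slot $H\subseteq\{u,y,d\}$, so $\{u,d\}$ is available if $d$ is backlogged. At the first opportunity, freeze $d$ along with $u$ until $Q_d\le\gamma$. This takes less than three time units, because each good slot then serves $y$ or $z$, and $\theta(\{y,z\})\lesssim2$. For the rest of the $30$ time units, $Q_d\le40\nu_d$.

*Step 3: balance $y$ and $z$.* Apply Lemma 7 again, and let $\sigma$ be the slot just after the resulting batch of $x$. At this time $Q_x\gtrsim1/14$, and the backlogs $b=Q_y$ and $b'=Q_z$ are $\gtrsim1/28$.

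From now until a trap is reached, all four queues of $X_0$ stay at least $\gamma/2$. So if three nodes of $X_0$ transmit together, in the slot before $\sigma$ or later, they form a trap with $U=\emptyset$. Assume that this does not happen.

Then $H\subseteq\{u,d\}$ at $\sigma$. Start one batch of $y$. At its end we again have $H\subseteq\{u,d\}$, and
$$Q_y\approx b/4,\qquad Q_z\approx b'+b/4.$$
Now start a batch of $z$. In every slot prescribed during this step, let $d$ also transmit if it is backlogged. This is allowed because $uyd$ and $uzd$ belong to $\mathcal J$.

Let $\tau$ be the first slot at or after time $\sigma+b+b'$ in which $u$ is not a holder. We stop freezing $u$ there. The slot $\tau$ falls within the batch of $z$, and at that time
$$H\subseteq\{z,d\},\qquad Q_y\approx Q_z\approx\frac{b+b'}4\gtrsim\frac1{56}. \tag{6}$$
In $O_5$, the set $yzd$ is feasible and no tight set contains $\{y,z\}$. So $(\{y,z\},\emptyset)$ is a trap, which settles this model.

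*Step 4: in $O_6$, node $d$ is usually empty at $\tau$.* For this step only, we count in packets and slots. Put $\Phi(t)=2^{Q_d(t)}-1$ if Step 3 has run normally up to slot $t\le\tau$ without reaching a trap, and $\Phi(t)=0$ otherwise.

During Step 3 the holders lie in $uyd$ or in $uzd$. Hence $d$, when backlogged, transmits with probability at least $p$. Since $(1+\nu_d)(1-p/2)\le1-p/4$, we have for $t\ge\sigma$
$$E^*[\Phi(t+1)\mid\text{past}]\le(1-p/4)\Phi(t)+\nu_d. \tag{7}$$
Also $Q_d(\sigma)\le0.004\,pN$. Iterating (7) gives $E^*\Phi(\sigma+j)\le2$ for every $j\ge N/20$.

Let $\tau_0$ be the first slot of the last batch of $u$ before $\tau$. It lies between $\sigma+N/20$ and $\sigma+2N$. Summing over its possible values gives $E^*\Phi(\tau_0)\le4N$.

The length of a batch is known when it starts. So $\tau_0$ is a stopping time, and $\tau-\tau_0\ge\gamma N/2$ is known at $\tau_0$. Applying (7) once more,
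$$E^*\Phi(\tau)\le4N(1-p/4)^{\gamma N/2}+\frac{4\nu_d}{p}\le\frac14$$
for large $N$. Thus the plan reaches $\tau$ with $Q_d(\tau)>0$ with probability at most $1/4$.

*Step 5: the trap in $O_6$.* Suppose that $Q_d(\tau)=0$. Then $\{y,z\}$ is available by (6). Freeze it until the first end of a batch of $y$ at which $Q_y\le\sqrt\gamma$.

Each batch divides $Q_y$ by about four, and $Q_z\approx Q_y$ throughout. So both queues finish between $\sqrt\gamma/5$ and $2\sqrt\gamma$. They fall at rate $3/4$, so by (6) this takes time at least $1/50$.

Since $yzd$ is infeasible in $O_6$, node $d$ is silent in all good slots of this period. Therefore, at its end,
$$\theta(d)\ge\nu_d/60,\qquad \theta(\{y,z\})\le8\sqrt\gamma .$$
At this time $H\subseteq\{z,d\}$, so $\{d\}$ is available. Every tight set containing $d$ meets $\{y,z\}$, because $uxd$ is infeasible. For small $\gamma$, the pair $(\{d\},\{y,z\})$ is a trap.

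Each plan above uses bounded time and a bounded number of prescriptions, with bounds independent of $\delta$, $N$ and $\varepsilon$. This completes the proof of Lemma 5. ∎

## VI. Conclusion

We have characterized the finite reception models on which slotted Aloha with unlimited gated batches has full throughput, under Bernoulli arrivals and protected reservations. They are the matroids of cographs. On these channels the robustness observed in [1] is retained: every choice of transmission probabilities in $(0,1)$ gives finite mean delay at every admissible load. On every other channel, no such choice achieves full throughput.

The proof of throughput loss uses arrival vectors that may vanish at some nodes, and it does not determine the size of the loss. Finite batch limits, and attempts that can destroy reserved packets, are outside the theorem.

## References

[1] H. Huang, T. Ye, and T. T. Lee, "Throughput and delay analysis of slotted Aloha with batch service," arXiv:1910.07312, 2019.

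[2] S. Ghez, S. Verdú, and S. C. Schwartz, "Stability properties of slotted Aloha with multipacket reception capability," *IEEE Trans. Automatic Control*, vol. 33, no. 7, 1988.

[3] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, vol. 37, no. 12, 1992.

[4] L. Jiang and J. Walrand, "A distributed CSMA algorithm for throughput and utility maximization in wireless networks," *IEEE/ACM Trans. Networking*, vol. 18, no. 3, 2010.

[5] D. Shah and J. Shin, "Randomized scheduling algorithm for queueing networks," *Annals of Applied Probability*, vol. 22, no. 1, 2012.

[6] M. Feuillet, A. Proutière, and P. Robert, "Random capture algorithms: Fluid limits and stability," in *Proc. Information Theory and Applications Workshop*, 2010.

[7] J. Ghaderi, S. Borst, and P. Whiting, "Queue-based random-access algorithms: Fluid limits and stability issues," *Stochastic Systems*, vol. 4, no. 1, 2014; arXiv:1302.5945.

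[8] F. Simatos, N. Bouman, and S. Borst, "Lingering issues in distributed scheduling," in *Proc. ACM SIGMETRICS*, 2013; arXiv:1302.2824.

[9] A. Dimakis and J. Walrand, "Sufficient conditions for stability of longest-queue-first scheduling: Second-order properties using fluid limits," *Advances in Applied Probability*, vol. 38, no. 2, 2006.

[10] B. Birand, M. Chudnovsky, B. Ries, P. Seymour, G. Zussman, and Y. Zwols, "Analyzing the performance of greedy maximal scheduling via local pooling and graph theory," *IEEE/ACM Trans. Networking*, vol. 20, no. 1, 2012.

[11] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models," *Annals of Applied Probability*, vol. 5, no. 1, 1995.

[12] D. G. Corneil, H. Lerchs, and L. Stewart Burlingham, "Complement reducible graphs," *Discrete Applied Mathematics*, vol. 3, no. 3, 1981.

[13] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
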